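\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\VCal}{\mathcal{V}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\err}{e_{n,\kappa}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Spurious Reward as Entropy Minimization:\\ A Clipping-Free Mechanism in Factorized Homogeneous Networks}
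\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two label-free procedures improve the accuracy of some language models: Group Relative Policy Optimization (GRPO) with random rewards, and entropy minimization. They have been linked through the bias of ratio clipping, although gains are also reported with clipping disabled. We prove a link that comes from depth. Consider a smooth, positively homogeneous feed-forward policy in which every weight matrix is a product of two trained factors. Under random rewards the expected gradient is zero. Yet one on-policy gradient step moves each product, in expectation, by \emph{exactly} a gradient step of token-level entropy minimization. We then let each layer average $n$ such products through input-independent random gates of mean one and second moment $\kappa\le n^{1-\omega}$, for a fixed $\omega>0$. If plain gradient ascent uses each group once, the run follows the entropy-minimization flow on any fixed time horizon. The squared error is $O(1/\kappa+\kappa/n)$ outside an event whose probability has the same order. This holds for every clipping range, including none, and a scalar example shows that the order is sharp. In this regime, random rewards help precisely when entropy minimization helps. A tabular policy without ties approaches greedy decoding of its base model. On an isotropic two-class Gaussian mixture, accuracy on unseen prompts approaches the Bayes accuracy from every better-than-chance start, and one minus the Bayes accuracy from every worse-than-chance start. Freezing one factor removes the effect.
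\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards (RLVR) trains a language model on the verdicts of an answer checker, most often with GRPO \citep{shao2024}. Some models improve even when the checker is replaced by a coin \citep{shao2025}. Some also improve when they are trained only to lower the entropy of their own predictions \citep{agarwal2025,gao2025}. \citet{chen2025} set these two findings side by side as a puzzle. One procedure injects noise and the other removes randomness, so it is unclear why both should work.

One answer is clipping. The clipped surrogate has a nonzero expected gradient under random rewards, and this bias can lower entropy \citep{shao2025,park2025,chen2025}. However, \citet{chen2025} also observe gains with clipping turned off, sometimes while entropy rises. The expected gradient then vanishes, and the mean-field theory of noisy verifiers predicts no systematic change \citep{rad2026}. To explain why stronger models gain more, \citet{chen2025} count how much advantage the random labels divert from correct responses. That count concerns a single group and does not determine the accuracy of the trained policy.

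This paper identifies a systematic effect that survives a zero expected gradient. Suppose that a weight matrix is a product $W=UV$, and let $K$ be a noisy estimate of the gradient in $W$. Gradient ascent changes $U$ by $\eta KV^\top$ and $V$ by $\eta U^\top K$. Both changes have mean zero, but they are driven by the same coin flips, so the product acquires the term
\[
\eta^2\,K\,W^\top K .
\]
For a softmax policy whose logits come from a homogeneous feed-forward network, we show that the mean of this term is a positive multiple of the negative entropy gradient. The term is of second order, so it competes with first-order noise. If a layer consists of many weakly correlated units, the noise averages out across units and the second-order term remains.

\paragraph{Contributions.} All results concern plain gradient ascent on the GRPO surrogate, with each group used once.
\begin{enumerate}
\item For factorized homogeneous networks, we prove that an on-policy random-reward step is an unbiased step of entropy minimization on the product weights (Theorem~\ref{thm:onestep}). The identity has no remainder. It holds for every step size, group size, vocabulary and response length.
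\item For layers of $n$ factorized units with input-independent random gates, we prove that the whole run tracks a deterministic flow on fixed time horizons (Theorem~\ref{thm:main}). For homogeneous networks this is the entropy-minimization flow. The result covers bounded policy lag and every clipping range. Its squared error $1/\kappa+\kappa/n$ has the optimal order (Proposition~\ref{prop:sharp}).
\item In this regime we determine who benefits in two models. For tabular features, the limiting gain is the base model's greedy accuracy minus its sampling accuracy (Theorem~\ref{thm:tabular}). For an isotropic Gaussian mixture there is a sharp threshold at accuracy $1/2$, above which even greedy accuracy on unseen prompts approaches the Bayes level (Theorem~\ref{thm:gauss}).
\end{enumerate}
The paper is theoretical. We do not claim that this mechanism dominates in any particular language-model experiment.

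\section{Preliminaries and Technical Background}\label{sec:prelim}
\subsection{Factorized Policies}
A prompt $x\sim\rho$ is answered by a response $y$ of at most $L$ tokens from a finite vocabulary $\VCal$. The history at position $t$ is $h_t=(x,y_{<t})$, and the history determines whether the response has ended. The policy $\pi_W(\cdot\mid h)=\operatorname{softmax}(z_W(h))$ depends on a tuple of matrices $W=(W^1,\dots,W^D)$, one per layer. Products and transposes of tuples are taken layer by layer, and $\|\cdot\|$ is the Frobenius norm of the whole tuple. The score is $\gamma_W(h,a)=\nabla_W\log\pi_W(a\mid h)$. We assume the following throughout.

\begin{assumption}[Smoothness]\label{ass:smooth}
For every $R>0$ there is a function $B_R(x)\ge1$, with all moments finite under $\rho$, such that the following holds. For every history $h$ of $x$ and every token $a$, the map $W\mapsto\gamma_W(h,a)$ is bounded by $B_R(x)$ and is $B_R(x)$-Lipschitz on $\{\|W\|\le R\}$.
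\end{assumption}

\begin{definition}[Homogeneous network]\label{def:hom}
The policy is a \emph{homogeneous network} if
\[
z_W(h)=\varsigma_D\big(W^D\varsigma_{D-1}(\cdots\varsigma_1(W^1\phi(h))\cdots)\big),
\]
where $\phi$ is a fixed feature map, each $\varsigma_j$ has a locally Lipschitz derivative, and $\varsigma_j(cu)=c^{\alpha_j}\varsigma_j(u)$ for all $c>0$ and some $\alpha_j\ge1$. We put $q_j=\alpha_j\cdots\alpha_D$.
\end{definition}

Examples are a linear head on an arbitrary frozen model, a tabular policy, and a deep network with squared-ReLU activations. The scores and their Lipschitz constants grow polynomially in $\|\phi(h)\|$. Hence Assumption~\ref{ass:smooth} holds when the largest feature norm over the histories of $x$ has all moments.

Each layer is implemented by $n$ units. Unit $l$ has parameters $\theta_l=(U_l,V_l)$, of any inner dimension, and product $P_l=U_lV_l$. Given gates $g=(g_1,\dots,g_n)$, the network uses the weights $W[g]$, whose mean over the gates is $\Wb$:
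\[
W[g]=\frac1n\sum_{l=1}^n g_l\,U_lV_l,\qquad \Wb=\frac1n\sum_{l=1}^nU_lV_l .
\]

\begin{definition}[Random gates]\label{def:gates}
The gates $g_1,\dots,g_n$ are i.i.d., and each consists of one scalar $g_l^j$ per layer. For a parameter $\kappa\in[1,n]$ and fixed constants $\Lambda_p$,
\[
\EE[g_l^j]=1,\qquad \EE[(g_l^j)^2]=\kappa,\qquad \EE[|g_l^j|^p]\le\Lambda_p\kappa^{p-1}\quad\text{for all integers }p\ge2 .
\]
The gates are \emph{sparse} if they equal $\kappa$ with probability $1/\kappa$ and $0$ otherwise.
\end{definition}

\begin{remark}
The uncentered correlation between two gates of a layer is $1/\kappa$, and $n/\kappa$ is the effective number of active units. The case $n=\kappa=1$ is an ordinary factorization $W=UV$. Sparse gates describe dropout or randomly routed linear experts. With rank-one units, $W[g]$ has the form of a gated linear unit block \citep{shazeer2020} whose gate branch is idealized as random.

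Dense gates with law $N(1,\kappa-1)$ are also allowed, and they can be read as noise in the data. For a single layer with $\phi=x=\pm1$, the vector $(g_lx)_{l\le n}$ is drawn from a Gaussian mixture in $\R^n$, and the policy is a deterministic diagonal linear network applied to that vector.
\end{remark}

\subsection{GRPO with Random Rewards}
We write $W_m[g]$ and $\Wb_m$ for the weights after $m$ steps. Fix a group size $G\ge2$, a clipping range $\varepsilon\in(0,\infty]$ and a maximal lag $s\ge0$. Step $m$ samples from the parameters of a deterministic time $m'$ with $\max\{0,m-s\}\le m'\le m$. This includes collecting $s+1$ groups and then making one update on each. The case $s=0$ is on-policy training.

The step first draws a fresh prompt $x$ and, independently, a fresh gate vector $g^{it}$ for every rollout $i\le G$ and position $t\le L$. Each $g^{it}$ has the law in Definition~\ref{def:gates}. The dependence among these $GL$ vectors is arbitrary, so they may be independent or all equal. Token $y^{(i)}_t$ is then sampled from $\pi_{W_{m'}[g^{it}]}(\cdot\mid h_t^{(i)})$.

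The $G$ rewards are $\operatorname{Bernoulli}(1/2)$ variables, independent of each other and of everything else. The advantage $A_i$ is the $i$-th reward minus the group mean, divided by the population standard deviation of the group. It is $0$ if the group is constant. Thus
\[
\sum_iA_i=0,\qquad \sum_i A_i^2\le G,\qquad \EE[A_i^2]=Gc_G,\qquad c_G:=\frac{1-2^{1-G}}{G}.
\]
Let $r_{it}$ be the ratio of the probabilities of $y_t^{(i)}$ under $W_m[g^{it}]$ and under $W_{m'}[g^{it}]$. The surrogate is
\[
\hat J=\frac1G\sum_{i,t}\min\big\{r_{it}A_i,\ \operatorname{clip}(r_{it},1-\varepsilon,1+\varepsilon)A_i\big\},
\]
where token terms beyond the end of a response are zero. With the denominator of $r_{it}$ held fixed, the update is
\begin{equation}\label{eq:update}
U_l\leftarrow U_l+\frac{\eta n}{\kappa}\nabla_{U_l}\hat J,\qquad
V_l\leftarrow V_l+\chi\,\frac{\eta n}{\kappa}\nabla_{V_l}\hat J .
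\end{equation}
Standard GRPO has $\chi=1$. To isolate the mechanism, we also allow $\chi\in[-1,1]$ to be drawn independently at each step, with a fixed mean $\lambda$. The natural time increment is
\[
\Delta:=c_G\eta^2/\kappa .
\]

\subsection{Entropy Minimization}
Let $H$ denote Shannon entropy, and define
\[
\HCal(W;W')=\EE_{x\sim\rho,\ y\sim\pi_{W'}(\cdot\mid x)}\Big[\sum_tH\big(\pi_W(\cdot\mid h_t)\big)\Big].
\]
By the chain rule, $\HCal(W;W)$ is the mean entropy of the whole response. Token-level entropy minimization \citep{agarwal2025,gao2025} samples responses from the current policy and lowers the token entropies with these responses held fixed. Up to length normalization, it descends along $\nabla\HCal(W;W)$, where the gradient acts on the first argument only. For $L=1$ this is ordinary gradient descent on entropy \citep{grandvalet2004}.

We study three questions, adapted from \citet{chen2025}. (i) \emph{What do random rewards optimize when clipping plays no role?} (ii) \emph{Which base models gain from them?} (iii) \emph{Does the change in entropy determine the change in accuracy?}

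\section{Depth and Policy Entropy}\label{sec:onestep}
The second-order term described in the introduction leads to the vector field
\begin{equation}\label{eq:b}
b(W)=\EE_{x\sim\rho,\ y\sim\pi_W(\cdot\mid x)}\Big[\sum_t\gamma_W(h_t,y_t)\,W^\top\gamma_W(h_t,y_t)\Big].
\end{equation}
We first identify this field. The proofs for this section are in Appendix~\ref{app:onestep}.

\begin{lemma}\label{lem:identity}
For a homogeneous network, every history $h$ and every layer $j$ satisfy
\[
\EE_{a\sim\pi_W(\cdot\mid h)}\big[\gamma^j_W(h,a)(W^j)^\top\gamma^j_W(h,a)\big]=-q_j\nabla_{W^j}H\big(\pi_W(\cdot\mid h)\big).
\]
Hence $b^j(W)=-q_j\nabla_{W^j}\HCal(W;W)$. Moreover, $0\le\langle b^j(W),W^j\rangle\le q_j^2L|\VCal|$.
\end{lemma}

\begin{theorem}[One-step law]\label{thm:onestep}
Consider a homogeneous network with sparse gates and on-policy sampling. For every $\eta>0$, every $\varepsilon\in(0,\infty]$ and every layer $j$, conditionally on the current parameters,
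\[
\EE\big[\Wb^{j}_{m+1}\big]=\Wb^{j}_m-\lambda q_j\Delta\;\EE\Big[\frac1G\sum_{i,t}\nabla_{W^j}H\big(\pi_W(\cdot\mid h^{(i)}_t)\big)\Big|_{W=W_m[g^{it}]}\Big].
\]
In particular, standard GRPO on an ordinary factorization $W=UV$ satisfies
\[
\EE\big[W^j_{\rm new}\big]=W^j-q_jc_G\eta^2\,\nabla_{W^j}\HCal(W;W).
\]
\end{theorem}

\begin{remark}
The unclipped entropy expansion of \citet{chen2025} also has a term of order $c_G\eta^2$. It measures the curvature of entropy along mean-zero noise in tabular logits, and its sign depends on the skewness of the policy. Theorem~\ref{thm:onestep} describes a shift of the mean weights, which is absent from their parametrization. In a single factorized layer the curvature effect and the shift have the same order, so the theorem alone does not imply that expected entropy falls.
\end{remark}

If only one factor is trained, there is no shift.

\begin{proposition}\label{prop:shallow}
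Suppose that the logits are linear in $W$, the features have finite moments as above, $s=0$, and $\chi\equiv0$. Then, for all $\eta$, $n$ and $\kappa$, and for every history $h$ and token $a$, the expectation $\EE[\log\pi_{W_m[g]}(a\mid h)]$ with fresh gates $g$ is nonincreasing in $m$.
\end{proposition}

\section{Training Dynamics under Random Rewards}\label{sec:main}
We now pass from one step in expectation to an entire run with high probability.

\subsection{Convergence to the Entropy-Minimization Flow}
The field $b$ is locally Lipschitz (Appendix~\ref{app:main}). Let $w(\tau)$ solve
\begin{equation}\label{eq:flow}
\dot w=\lambda\,b(w),\qquad w(0)=W_0 .
\end{equation}
For a homogeneous network, Lemma~\ref{lem:identity} shows that $\|w\|^2$ grows at most linearly. The solution therefore exists for all times, and for standard GRPO it is the \emph{entropy-minimization flow}
\[
\dot w^j=-q_j\nabla_{W^j}\HCal(w;w).
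\]
We write $w_m=w(m\Delta)$ and define
\[
d_m^2:=\EE_g\big\|W_m[g]-w_m\big\|^2,\qquad \err:=\frac1\kappa+\frac\kappa n .
\]
Here $\EE_g$ averages over fresh gates only, so $d_m$ is the distance of the trained network from the flow.

\begin{theorem}[Random rewards follow the flow]\label{thm:main}
Fix a policy satisfying Assumption~\ref{ass:smooth}, the constants $\Lambda_p$, and parameters $G$, $s$, $\lambda$, $\varepsilon\in(0,\infty]$, $\eta\in(0,1]$, $\omega\in(0,1)$, $W_0$ and $R_0$. Fix $T>0$ such that \eqref{eq:flow} has a solution on $[0,T]$. There is a constant $C$, depending only on these data, with the following property.

Let $1\le\kappa\le n^{1-\omega}$ and $M=\lfloor T/\Delta\rfloor$. Start from any parameters with $\Wb_0=W_0$ and $\max_l\|\theta_l\|\le R_0$. Then there is an event $\ECal$, on which no ratio is clipped during the first $M$ steps, such that
\[
\PP(\ECal)\ge1-C\err,\qquad \EE\Big[\one_{\ECal}\max_{m\le M}d_m^2\Big]\le C\err .
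\]
If $s=0$ and $B_R$ can be chosen independent of $R$, as for a linear head, then the conclusion holds for all $1\le\kappa\le n$ with $\PP(\ECal)=1$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The parameter $\eta$ stays fixed, and the averaging comes from the units. For example, $\kappa=\sqrt n$ gives squared error $O(n^{-1/2})$ over $\Theta(\sqrt n)$ steps. A valid initialization gives every unit the same factorization of $W_0$. Homogeneity is needed only to identify the flow with entropy minimization.

\begin{remark}[What controls the effect]\label{rmk:control}
The limit does not depend on $\varepsilon$, but it depends on $\lambda$. Freezing the second factor ($\chi\equiv0$) makes the flow constant. So does a fair random sign $\chi$, although both factors are then trained on coin flips. Taking $\chi\equiv-1$ amounts, in the absence of clipping, to showing the second factor the complementary rewards. For a homogeneous network this gives entropy \emph{maximization}. The effect is thus set by the correlation between the noise in the two factors.
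\end{remark}

To compare performance, fix a test distribution $\rho'$ that satisfies Assumption~\ref{ass:smooth} and a verifier with values in $[0,1]$. Let $\Acc(W)$ be the mean verifier score of $\pi_W$ on $\rho'$. Let $\operatorname{Ent}(W)$ be its mean sum of token entropies there. Define $\Acc_m$ and $\operatorname{Ent}_m$ in the same way for the trained network, averaging over fresh gates.

\begin{corollary}\label{cor:acc}
In the setting of Theorem~\ref{thm:main} there is a constant $C'$, depending also on $\rho'$, such that for all $\delta\in(0,1]$,
\[
\PP\Big(\max_{m\le M}\big\{|\Acc_m-\Acc(w_m)|+|\operatorname{Ent}_m-\operatorname{Ent}(w_m)|\big\}>\delta\Big)\le\frac{C'\err}{\delta^2}.
\]
\end{corollary}

As $\err\to0$, standard random-reward GRPO on a homogeneous network therefore has the same learning curve as the entropy-minimization flow, on every such benchmark.

\subsection{Sharpness}
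Let $\sigma(z)=1/(1+e^{-z})$. The \emph{scalar model} has one prompt, $L=1$, two tokens $\pm1$, and $\pi_W(+1)=\sigma(W)$. It starts from $U_l=V_l=1$ and is trained by standard on-policy GRPO, with sparse gates shared by the group.

\begin{proposition}\label{prop:sharp}
The scalar model has the following properties.
\begin{enumerate}
\item[(i)] Let $T=1$. There are absolute constants $c,\eta_0>0$ such that $\max_{m\le M}\EE[d_m^2]\ge c\,\err$ for all $0<\eta\le\eta_0$ and $1\le\kappa\le n$.
\item[(ii)] For fixed $n$, $\kappa$ and $\eta\in(0,1]$, every product $U_lV_l$ tends to $0$ almost surely as $m\to\infty$. The policy therefore tends to the uniform distribution.
\end{enumerate}
\end{proposition}

Part (i) matches the last assertion of Theorem~\ref{thm:main}. In this model, mean-square convergence to the flow requires both weakly correlated units ($\kappa\to\infty$) and many active units ($n/\kappa\to\infty$). Part (ii) shows that the finite horizon cannot be removed. The flow drives $\pi_w(+1)$ to $1$, but a network of fixed width eventually loses this gain.

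\section{Model Strength: Who Gains from Random Rewards?}\label{sec:who}
In this section $\chi=1$. Corollary~\ref{cor:acc} reduces question (ii) to a deterministic problem, which we solve in two models. We call $\Acc$ the \emph{sampling accuracy}. The \emph{greedy accuracy} is obtained by always choosing a most likely token. The proofs are in Appendix~\ref{app:who}.

\begin{theorem}[Tabular features]\label{thm:tabular}
Let $\rho'=\rho$ have finite support, and let $z_W(h)=W\phi(h)$ with orthonormal features. Suppose that $\pi_{W_0}$ has a unique most likely token at every history. Along the flow, the response distribution on each prompt converges to the greedy response of $\pi_{W_0}$.

Consequently, for every $\delta>0$ there are $T$ and $C$ such that, in the setting of Theorem~\ref{thm:main}, $\Acc_M$ is within $\delta$ of the greedy accuracy of $\pi_{W_0}$ with probability at least $1-C\err$.
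\end{theorem}

A tabular policy thus gains in the limit exactly when its base model is better under greedy decoding than under sampling. Shared features allow more than a change of decoding temperature.

\begin{theorem}[Gaussian mixture]\label{thm:gauss}
Let the correct answer $y^\star$ be uniform on $\{\pm1\}$, and let $x=y^\star\mu+\xi$ with $\mu\ne0$ and independent noise $\xi\sim N(0,I_d)$. Let $L=1$ and $\pi_W(+1\mid x)=\sigma(\langle W,x\rangle)$. Measure accuracy on fresh pairs $(x,y^\star)$, and write $\mathsf B=\PP(N(0,1)\le\|\mu\|)$ for the Bayes accuracy.
\begin{enumerate}
\item[(i)] If $\Acc(W_0)>1/2$, the sampling and greedy accuracies are nondecreasing along the flow, and both converge to $\mathsf B$.
\item[(ii)] If $\Acc(W_0)<1/2$, both are nonincreasing and converge to $1-\mathsf B$.
\end{enumerate}
In either case, for every $\delta>0$ there are $T$ and $C$ such that, in the setting of Theorem~\ref{thm:main}, both accuracies of the trained network at step $M$ are within $\delta$ of this limit with probability at least $1-C\err$.
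\end{theorem}

The threshold agrees with the suggestion of \citet{chen2025} that a model benefits when its correct rollouts outnumber its incorrect ones. Here the initial margin over chance can be arbitrarily small, at the price of a longer horizon and a wider network.

\begin{remark}[Entropy and accuracy]\label{rmk:signs}
In Theorem~\ref{thm:gauss} the flow is a gradient flow of entropy, so entropy falls whether accuracy rises or falls. For $L\ge2$, the same flow can also \emph{raise} the response entropy. Take one prompt and $\pi_W(+1\mid h)=\sigma(W\phi(h))$, with $\phi=1$ at the first position and $\phi=0$ afterwards. A first token $-1$ ends the response. A first token $+1$ is followed by $L-1$ tokens, which are uniform. Then $\dot w=w\sigma'(w)$ and
\[
\operatorname{Ent}(w)=H\big(\sigma(w),1-\sigma(w)\big)+(L-1)\sigma(w)\log2,\qquad
\operatorname{Ent}'(w)=\sigma'(w)\big((L-1)\log2-w\big).
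\]
While $0<w<(L-1)\log2$, both the entropy and the probability of starting with $+1$ increase. Accuracy rises if those responses are correct and falls if only the short response is correct. All four sign combinations therefore occur, and Corollary~\ref{cor:acc} transfers them to GRPO.
\end{remark}

\section{Conclusion}
We return to the questions of \S\ref{sec:prelim}, for factorized homogeneous networks with many weakly correlated random gates. (i) Random-reward GRPO performs token-level entropy minimization, with or without clipping. The cause is the correlation between the updates of two consecutive factors. (ii) A model gains when it would gain from entropy minimization. In the Gaussian mixture, the dividing line is chance accuracy. (iii) The sign of the change in response entropy does not determine the sign of the change in accuracy.

The analysis does not cover adaptive optimizers, repeated use of a group, or gates that depend on the input. For architectures outside Definition~\ref{def:hom}, Theorem~\ref{thm:main} still gives the flow \eqref{eq:flow}, but we do not identify it with an entropy gradient. Finally, our constants come from Gronwall's inequality and grow rapidly with the horizon, so we make no claim of efficiency in the dimension or the target accuracy.

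\appendix

\section{Related Works}\label{app:related}
\paragraph{Spurious reward in RLVR.} \citet{shao2025} attribute random-reward gains to clipping, and \citet{wu2025} to benchmark contamination. \citet{chen2025} is the closest work and the source of our questions. Its theory treats one update of a tabular policy, whereas ours follows a factorized network through training and determines its accuracy. In the bandit equations of \citet{rad2026}, an uninformative verifier leaves the policy stationary. This corresponds to $\lambda=0$ here, and Theorem~\ref{thm:main} shows that the conclusion depends on the parametrization. Empirically, \citet{clay2026} find that the outcome depends on the prompt distribution and on the base model. \citet{mao2026} find that different checkpoints respond differently to identical rollouts and random rewards.

\paragraph{LLM entropy.} \citet{cui2025} express the first-order entropy change as a covariance, whose mean vanishes under random rewards. \citet{park2025} add first-order clipping terms. Both analyses use tabular logits, so the product term does not occur in them. \citet{li2026} separates entropy changes at fixed histories from changes in which histories are visited. Remark~\ref{rmk:signs} is a simple case in which these two contributions have opposite signs.

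\paragraph{Noise-induced drift.} Second-order effects of gradient noise are well known in supervised learning. Label noise produces a drift along manifolds of minimizers \citep{blanc2020,li2022}. It\^o corrections in product parametrizations are studied by \citet{pesme2021}, \citet{pillaud2022} and \citet{corlouer2026}. Proposition~\ref{prop:sharp}(ii) is an instance of the stochastic collapse of \citet{chen2023}. We take from this literature the idea of examining the product term. To our knowledge, its identification with the entropy gradient for policy-sampled scores, and the resulting limit theorem, are new. The martingale and Gronwall method is standard \citep{kurtz1970,mei2018}.

\paragraph{Self-training.} It is known that self-training and entropy minimization can improve a classifier on mixture data \citep{oymak2020,chen2020,frei2021}. The deterministic part of Theorem~\ref{thm:gauss} is in the same spirit, and we give a direct proof for our flow. The new conclusion is that GRPO with coin-flip rewards achieves this improvement without any clipping bias.

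\section{Theoretical Analysis}
\paragraph{Setup.} Consider step $m$ and write
\[
X_{it}=W_m[g^{it}],\qquad X'_{it}=W_{m'}[g^{it}],\qquad \widetilde X_{it}=\frac1{n\kappa}\sum_l(g^{it}_l)^2P_l,\qquad \gamma_{it}=\gamma_{X_{it}}(h_t^{(i)},y_t^{(i)}),
\]
with $\gamma_{it}=0$ after the response ends. Let $\EE_m$ denote expectation given the first $m$ steps. Let $\EE'$ condition in addition on the prompt and all gates of step $m$. We write $|g_l|$ for the Euclidean norm of $(g_l^j)_j$.

If all ratios lie strictly inside the clipping range, the chain rule turns \eqref{eq:update} into
\begin{equation}\label{eq:K}
U_l\leftarrow U_l+\frac\eta\kappa K_lV_l^\top,\qquad V_l\leftarrow V_l+\chi\frac\eta\kappa U_l^\top K_l,\qquad K_l:=\frac1G\sum_{i,t}A_i\,r_{it}\,g_l^{it}\,\gamma_{it}.
\end{equation}
Multiplying the factors and averaging over $l$ gives the exact formula
\begin{equation}\label{eq:incr}
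\Wb_{m+1}-\Wb_m=\frac{\eta}{\kappa n}\sum_l\big(K_lV_l^\top V_l+\chi U_lU_l^\top K_l\big)+\frac{\chi\eta^2}{\kappa^2n}\sum_lK_lP_l^\top K_l .
\end{equation}

\begin{lemma}\label{lem:drift}
The update \eqref{eq:K} satisfies $\EE'[K_l]=0$ and
\[
\EE'\big[\Wb_{m+1}-\Wb_m\big]=\lambda\Delta\,\frac1G\sum_{i=1}^G\EE'\Big[\sum_tr_{it}^2\,\gamma_{it}\widetilde X_{it}^\top\gamma_{it}\Big].
\]
\end{lemma}
\begin{proof}
Reveal the tokens in lexicographic order of $(i,t)$. Given the earlier tokens, the mean of $r_{it}\gamma_{it}$ is $\sum_a\nabla_W\pi_W(a\mid h_t^{(i)})=0$, evaluated at $W=X_{it}$. These variables are therefore martingale differences under $\EE'$. The advantages are independent of them. Hence $\EE'[K_l]=0$, and all terms of $K_lP_l^\top K_l$ with two distinct index pairs have mean zero. Since $\EE[A_i^2]=Gc_G$,
\[
\EE'\big[K_lP_l^\top K_l\big]=\frac{c_G}{G}\sum_{i,t}(g_l^{it})^2\,\EE'\big[r_{it}^2\gamma_{it}P_l^\top\gamma_{it}\big].
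\]
Substitute this in \eqref{eq:incr}, and use the independence of $\chi$.
\end{proof}

\subsection{Proofs for \S\ref{sec:onestep}}\label{app:onestep}
\paragraph{Proof of Lemma~\ref{lem:identity}.} Fix $h$ and $j$, and abbreviate $\pi_a=\pi_W(a\mid h)$, $z=z_W(h)$ and $\gamma_a=\gamma_W^j(h,a)$. The matrix $W^j$ enters the network only through $W^ju$, where $u$ is the input of layer $j$. Thus $\gamma_a=v_au^\top$ for some vector $v_a$, and
\[
\gamma_a(W^j)^\top\gamma_a=(v_a^\top W^ju)\,v_au^\top=\langle\gamma_a,W^j\rangle\,\gamma_a .
\]
Multiplying $W^j$ by $c>0$ multiplies $z$ by $c^{q_j}$. Differentiating $\log\pi_a$ at $c=1$ gives
\[
\langle\gamma_a,W^j\rangle=q_j\Big(z_a-\sum_{a'}\pi_{a'}z_{a'}\Big)=q_j\big(\log\pi_a+H(\pi)\big).
\]
Now $\pi_a\gamma_a=\nabla_{W^j}\pi_a$, and these gradients sum to zero. Therefore
\[
\sum_a\pi_a\gamma_a(W^j)^\top\gamma_a=q_j\sum_a(\log\pi_a)\nabla_{W^j}\pi_a=-q_j\nabla_{W^j}H(\pi).
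\]
The inner product of the left side with $W^j$ is $q_j^2\operatorname{Var}_{a\sim\pi}(\log\pi_a)$. This lies in $[0,q_j^2|\VCal|]$ because $p\log^2p\le1$ on $(0,1]$. Summing over positions and averaging over histories proves the statements about $b$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:onestep}.} On-policy sampling gives $r_{it}=1$, so \eqref{eq:K} holds for every $\varepsilon$. Sparse gates satisfy $(g_l^j)^2=\kappa g_l^j$, so $\widetilde X_{it}=X_{it}$. In Lemma~\ref{lem:drift}, condition each summand on $h_t^{(i)}$ and apply Lemma~\ref{lem:identity} at $W=X_{it}$. Then average over the prompt and the gates. All terms are integrable by Assumption~\ref{ass:smooth}, since the gates are bounded. The second formula is the case $n=\kappa=\lambda=1$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:shallow}.} With $\chi=0$, the increment of $P_l$ is $(\eta/\kappa)K_lV_l^\top V_l$, and $V_l$ is constant. The increment is integrable and has conditional mean zero. Hence $W_m[g]$ is a martingale for each fixed $g$. The function $W\mapsto\log\pi_W(a\mid h)$ is concave and Lipschitz, so the claim follows from Jensen's inequality. \hfill$\square$

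\subsection{Proofs for \S\ref{sec:main}}\label{app:main}
We use the inequality of \citet{rosenthal1970}: for independent centered real variables $\xi_l$ and $p\ge2$,
\[
\EE\Big|\sum_l\xi_l\Big|^p\le C_p\Big[\Big(\sum_l\EE\xi_l^2\Big)^{p/2}+\sum_l\EE|\xi_l|^p\Big].
\]

\paragraph{Proof of Theorem~\ref{thm:main}.} Constants may change from line to line, but they never depend on $n$ or $\kappa$. Note that $\Delta\le1/\kappa$ and $M\le C\kappa$. Put
\[
R=2+\max_{\tau\le T}\|w(\tau)\|,\qquad B=B_R(x),\qquad c_\varepsilon=\tfrac12\min\{1,\log(1+\varepsilon)\}.
\]
For $X$ and $X'$ in the ball of radius $R$, integrating along the segment between them gives
\begin{equation}\label{eq:lip}
\Big|\log\frac{\pi_X(a\mid h)}{\pi_{X'}(a\mid h)}\Big|\le B\|X-X'\|,\qquad \sum_a\big|\pi_X(a\mid h)-\pi_{X'}(a\mid h)\big|\le B\|X-X'\| .
\end{equation}
Call step $m$ \emph{regular} if, for all $i\le G$ and $t\le L$,
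\[
\|X_{it}\|\le R,\qquad \|X'_{it}\|\le R,\qquad B\|X_{it}-X'_{it}\|\le c_\varepsilon .
\]
Regularity is determined by the past, the prompt and the gates. On a regular step $|\log r_{it}|\le c_\varepsilon$ whichever tokens are sampled. So $r_{it}\le2$, no ratio is clipped, and \eqref{eq:K} and Lemma~\ref{lem:drift} apply.

We analyze the \emph{modified process}, which leaves the parameters unchanged on irregular steps. In Step 5 we show that it usually equals the true process.

\smallskip\noindent\textbf{Step 1: moments of the units.} On a regular step, $\|K_l\|\le2B\sum_{i,t}|g_l^{it}|$. The increment $\zeta$ of $\theta_l$ therefore satisfies
\[
\EE_m\zeta=0,\qquad \|\zeta\|\le\frac{2B}{\kappa}\|\theta_l\|\sum_{i,t}|g_l^{it}| .
\]
The prompt is independent of the gates, so Definition~\ref{def:gates} gives $\EE_m\|\zeta\|^p\le C_p\|\theta_l\|^p/\kappa$ for every integer $p\ge2$. By Taylor's formula,
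\[
\|\theta_l+\zeta\|^p\le\|\theta_l\|^p+p\|\theta_l\|^{p-2}\langle\theta_l,\zeta\rangle+C_p\big(\|\theta_l\|^{p-2}\|\zeta\|^2+\|\zeta\|^p\big).
\]
Hence $\EE_m\|\theta_l+\zeta\|^p\le(1+C_p/\kappa)\|\theta_l\|^p$. Iterate this over $M\le C\kappa$ steps. Since $\theta_l$ is a martingale, Doob's inequality yields
\begin{equation}\label{eq:moments}
\EE\max_{m\le M}\|\theta_{l,m}\|^p\le C_p\qquad\text{for all }l\text{ and all }p\ge2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: averaging over gates.} Let $Z_1,\dots,Z_n$ be deterministic, with average $\overline Z$. We have $\operatorname{Var}(g_l^j)\le\kappa$ and $\operatorname{Var}((g_l^j)^2/\kappa)\le\Lambda_4\kappa$. Independence over $l$ gives
\begin{equation}\label{eq:var}
\EE_g\Big\|\frac1n\sum_lg_lZ_l-\overline Z\Big\|^2+\EE_g\Big\|\frac1{n\kappa}\sum_lg_l^2Z_l-\overline Z\Big\|^2\le C\,\frac\kappa n\cdot\frac1n\sum_l\|Z_l\|^2 .
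\end{equation}
Apply Rosenthal's inequality to each entry of $W_m[g]-\Wb_m$. Using $(\kappa/n)^{p-1}\le(\kappa/n)^{p/2}$, $\|P_l\|\le\|\theta_l\|^2$ and \eqref{eq:moments}, we get
\begin{equation}\label{eq:high}
\EE\big\|W_m[g]-\Wb_m\big\|^p\le C_p(\kappa/n)^{p/2}
\end{equation}
for gates $g$ independent of the first $m$ steps. Define
\[
u_m=\max_{k\le m}\|\Wb_k-w_k\|,\qquad v^2=\frac\kappa n\cdot\frac1n\sum_l\max_{m\le M}\|\theta_{l,m}\|^4 .
\]
Then $\EE v^2\le C\kappa/n$ by \eqref{eq:moments}, and $d_m\le u_m+Cv$ by \eqref{eq:var}.

\smallskip\noindent\textbf{Step 3: the noise in the mean weights.} Insert the definition of $K_l$ in \eqref{eq:incr}. In the first sum, we sum over $l$ before taking norms. This gives
\[
\|\Wb_{m+1}-\Wb_m\|\le\frac{CB^2}{\kappa}\sum_{i,t}\Big(\Big\|\frac1n\sum_lg_l^{it}V_l^\top V_l\Big\|+\Big\|\frac1n\sum_lg_l^{it}U_lU_l^\top\Big\|+\frac1{n\kappa}\sum_l|g_l^{it}|^2\|P_l\|\Big).
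\]
By \eqref{eq:var} and $\kappa\le n$, each of the three terms in parentheses has conditional second moment at most $Cn^{-1}\sum_l\|\theta_l\|^4$. Thus
\begin{equation}\label{eq:step}
\EE\|\Wb_{m+1}-\Wb_m\|^2\le C/\kappa^2 .
\end{equation}
The martingale $S_m=\sum_{k<m}(\Wb_{k+1}-\EE_k\Wb_{k+1})$ has orthogonal increments. By Doob's inequality, $S^*=\max_{m\le M}\|S_m\|$ satisfies
\[
\EE(S^*)^2\le CM/\kappa^2\le C/\kappa .
\]

\smallskip\noindent\textbf{Step 4: the drift.} Fix $m<M$. Let $b_x$ be the field \eqref{eq:b} conditioned on the prompt $x$. Let $I$ be the indicator that the step is regular, and put
\[
\mathcal D=\sum_{i\le G,\ t\le L}\big(\|X_{it}-w_m\|+\|X'_{it}-w_m\|+\|\widetilde X_{it}-w_m\|\big).
\]
We claim that, for each $i$,
\begin{equation}\label{eq:compare}
\Big\|I\,\EE'\Big[\sum_tr_{it}^2\gamma_{it}\widetilde X_{it}^\top\gamma_{it}\Big]-b_x(w_m)\Big\|\le CB^3\mathcal D .
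\end{equation}
If $I=0$, then $B\mathcal D\ge c_\varepsilon$, because $\|w_m\|\le R-2$ and $B\ge1$. Since $\|b_x(w_m)\|\le LRB^2$, the claim follows. If $I=1$, make four replacements in order.
\begin{enumerate}
\item Replace $\widetilde X_{it}$ by $w_m$. This costs at most $4B^2\mathcal D$.
\item Replace $r_{it}^2$ by $1$. By \eqref{eq:lip} and $|\log r_{it}|\le1/2$, we have $|r_{it}^2-1|\le CB\mathcal D$. The cost is at most $CB^3\mathcal D$.
\item Replace the scores at $X_{it}$ by the scores at $w_m$. By Assumption~\ref{ass:smooth}, this costs at most $CB^2\mathcal D$.
\item Replace the law of the rollout by $\pi_{w_m}(\cdot\mid x)$. Coupling token by token and using \eqref{eq:lip}, the total variation distance is at most $B\mathcal D$. The integrand is bounded by $LRB^2$, so the cost is at most $CB^3\mathcal D$.
\end{enumerate}
The result is $b_x(w_m)$, which proves \eqref{eq:compare}. Replacements 1, 3 and 4, applied to two deterministic points of any ball, also show that $b$ is locally Lipschitz.

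We have $\|w_m-w_{m'}\|\le Cs\Delta$, so \eqref{eq:var} gives $\EE_m\mathcal D\le C(u_m+v+\Delta)$. Given the past, $B$ and $\mathcal D$ are independent. Lemma~\ref{lem:drift} and \eqref{eq:compare} therefore imply
\[
\big\|\EE_m[\Wb_{m+1}-\Wb_m]-\lambda\Delta\,b(w_m)\big\|\le C\Delta(u_m+v+\Delta).
\]
The flow satisfies $\|w_{m+1}-w_m-\lambda\Delta b(w_m)\|\le C\Delta^2$. Summing over the steps and using $M\Delta\le T$,
\[
u_m\le S^*+C(v+\Delta)+C\Delta\sum_{k<m}u_k\qquad(m\le M).
\]
The discrete Gronwall inequality gives $u_M\le C(S^*+v+\Delta)$. By Steps 2 and 3,
\begin{equation}\label{eq:modified}
\EE u_M^2+\EE\max_{m\le M}d_m^2\le C\err .
\end{equation}

\smallskip\noindent\textbf{Step 5: irregular steps are unlikely.} By \eqref{eq:modified}, $\PP(u_M>1)\le C\err$. Suppose that $u_M\le1$ and step $m$ is irregular. By the triangle inequality, for some $(i,t)$ one of
\[
B\|X_{it}-\Wb_m\|,\qquad B\|X'_{it}-\Wb_{m'}\|,\qquad B\|\Wb_m-\Wb_{m'}\|
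\]
exceeds $c_\varepsilon/3$. In each product, $B$ is independent of the other factor. By Markov's inequality and \eqref{eq:high}, the first two events have probability at most $C_p(\kappa/n)^{p/2}$. By \eqref{eq:step} and $m-m'\le s$, the third has probability at most $C/\kappa^2$. A union bound over $M\le C\kappa$ steps gives
\[
\PP(\text{some step is irregular})\le C\err+C_p\,\kappa(\kappa/n)^{p/2}+C/\kappa .
\]
Choose an integer $p\ge2+2/\omega$. Then $\kappa(\kappa/n)^{p/2-1}\le n\cdot n^{-\omega(p/2-1)}\le1$, so the right side is at most $C\err$.

Drive the true and modified processes by the same randomness, and let $\ECal$ be the event that the first $M$ steps are regular. On $\ECal$ the two processes coincide and no ratio is clipped. The theorem now follows from \eqref{eq:modified}.

Finally, suppose that $s=0$ and $B_R$ does not depend on $R$. Then $r_{it}=1$, and \eqref{eq:lip} and the score bounds hold globally. We may declare every step regular. Steps 1--4 then apply to the true process, and they use only $\kappa\le n$. \hfill$\square$

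\paragraph{Proof of Corollary~\ref{cor:acc}.} Let $B=B_R(x)$ refer to a test prompt. On the ball of radius $R$,
\[
\big\|\nabla_WH(\pi_W(\cdot\mid h))\big\|=\Big\|\sum_a\pi_W(a\mid h)\log\pi_W(a\mid h)\,\gamma_W(h,a)\Big\|\le B\log|\VCal| .
\]
So if $\|X\|\le R$, the next-token laws at $X$ and $w_m$ differ by at most $B\|X-w_m\|$ in total variation. Their entropies differ by at most $\log|\VCal|$ times this quantity. If $\|X\|>R$, then $\|X-w_m\|\ge2$ and both bounds are trivial. Couple the responses token by token, and average over the prompt and the gates. This yields
\[
|\Acc_m-\Acc(w_m)|+|\operatorname{Ent}_m-\operatorname{Ent}(w_m)|\le Cd_m .
\]
Theorem~\ref{thm:main} and Markov's inequality complete the proof. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:sharp}.} Put $\psi(z)=z\sigma'(z)$ and $f(z)=z^2\sigma'(z)$. Both are bounded and Lipschitz, and in this model $b=\psi$. Since $\sum_iA_i=0$, we have $K_l=g_l\Gamma$, where
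\[
\Gamma=\frac1G\sum_iA_i\one\{y^{(i)}=+1\},\qquad |\Gamma|\le\frac1{2G}\sum_i|A_i|\le\frac12 .
\]
Let $X=W_m[g]$. Under $\EE'$, the variable $\Gamma$ is symmetric, because complementing the rewards changes its sign. Its second moment is $c_G\sigma'(X)$. The equality $U_l=V_l$ is preserved, and
\[
U_l\leftarrow U_l\big(1+\eta\Gamma\one\{g_l\ne0\}\big),\qquad \Wb_{m+1}-\Wb_m=\frac X\kappa\big(2\eta\Gamma+\eta^2\Gamma^2\big).
\]

(i) Take $\eta_0\le1$ and let $\delta^2=\max_{m\le M}\EE d_m^2$. The martingale of Step 3 is
\[
S_M=\Wb_M-1-\Delta\sum_{m<M}\EE_g\psi(W_m[g]).
\]
Compare this with $w_M=1+\Delta\sum_{m<M}\psi(w_m)+O(\Delta)$. We get $(\EE S_M^2)^{1/2}\le C_1(\delta+\Delta)$ with an absolute constant $C_1$. By symmetry, $\Gamma$ and $\Gamma^2$ are uncorrelated under $\EE'$. Summing conditional variances gives
\[
\EE S_M^2\ge\frac{4\Delta}{\kappa}\sum_{m<M}\EE f(W_m[g]).
\]
Let $c_1=\min_{\tau\le1}f(w(\tau))>0$, and let $\ell$ be a Lipschitz constant of $f$. If $\delta>c_1/(2\ell)$, then $\delta^2\ge c/\kappa$ already. Otherwise each summand is at least $c_1/2$. Since $M\Delta\ge1/2$, we obtain $\EE S_M^2\ge c_1/\kappa$. As $\Delta\le\eta^2\kappa^{-1/2}$, it follows that
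\[
\delta\ge\big(\sqrt{c_1}/C_1-\eta^2\big)\kappa^{-1/2}.
\]
So $\delta^2\ge c/\kappa$ in both cases, provided $\eta_0$ is small. Also $\delta^2\ge d_0^2=(\kappa-1)/n$. The claim follows from $\err\le2/\kappa+(\kappa-1)/n$.

(ii) Each $U_l$ is a positive martingale, so it has a finite limit almost surely. Along almost every path, $W_m[g]$ is therefore bounded uniformly in $m$ and $g$. Consider the event that $g_l\ne0$, only the first rollout is $+1$, and only the first rollout is rewarded. Its conditional probability is bounded below along the path. By L\'evy's conditional Borel--Cantelli lemma, it occurs infinitely often. Each occurrence multiplies $U_l$ by $1+\eta\sqrt{G-1}/G$. This is compatible with convergence only if the limit is $0$. \hfill$\square$

\subsection{Proofs for \S\ref{sec:who}}\label{app:who}
\paragraph{Proof of Theorem~\ref{thm:tabular}.} Let $p(h)$ be the probability of reaching $h$ under $\rho$ and $\pi_w$. By Lemma~\ref{lem:identity} and orthonormality, the logits at $h$ satisfy
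\[
\dot z_a=p(h)\,\pi_a(z_a-\bar z),\qquad \bar z=\sum_a\pi_az_a .
\]
Let $a^*$ be the initially most likely token, and put $\xi_a=z_{a^*}-z_a$ for $a\ne a^*$. As long as all these gaps are positive,
\[
\dot\xi_a=p(h)\big[(\pi_{a^*}-\pi_a)(z_{a^*}-\bar z)+\pi_a\xi_a\big]\ge p(h)\pi_a\xi_a\ge\frac{p(h)}{|\VCal|}\,\xi_ae^{-\xi_a}.
\]
The gaps are thus nondecreasing, and $a^*$ remains the most likely token forever. On the greedy path of a prompt $x$ in the support of $\rho$, it follows that $p(h)\ge\rho(x)|\VCal|^{-L}$ at all times. Every gap on that path therefore tends to infinity, which proves the first claim.

For the second claim, choose $T$ so that $\Acc(w(\tau))$ is within $\delta/2$ of its limit for all $\tau\ge T-1$. Since $M\Delta\ge T-1$, Corollary~\ref{cor:acc} applies. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:gauss}.} This is a homogeneous network with logits $(\langle W,x\rangle,0)$. Its flow is $\dot w=\EE[\psi(\langle w,x\rangle)x]$, where $\psi(z)=z\sigma'(z)$. Since $\psi$ is odd, we may condition on $y^\star=1$. Write
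\[
a=\langle w,\mu\rangle,\qquad \nu=\|w\|,\qquad Z=\langle w,\mu+\xi\rangle\sim N(a,\nu^2).
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:gflow}
\dot w=\EE[\psi(Z)]\,\mu+\EE[\psi'(Z)]\,w .
\end{equation}
The sampling accuracy is $\EE\sigma(Z)$ and the greedy accuracy is $\PP(Z>0)$. The functions $\psi$ and $\sigma-1/2$ are odd and positive on $(0,\infty)$. So $\EE\psi(Z)$ and $\EE\sigma(Z)-1/2$ both have the sign of $a$. In particular, the hyperplane $a=0$ is invariant, and by uniqueness of solutions the sign of $a$ never changes. The map $w\mapsto-w$ preserves the flow and replaces each accuracy by its complement. It therefore suffices to treat $a>0$.

\smallskip\noindent\textbf{The norm diverges.} We have $\nu\dot\nu=\EE[Z\psi(Z)]>0$. This expression is continuous in $w$, so it is bounded below on every compact set that avoids the origin. Hence $\nu$ increases to infinity.

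\smallskip\noindent\textbf{The direction converges.} Let $w_\perp$ be the component of $w$ orthogonal to $\mu$. By \eqref{eq:gflow}, $\dot w_\perp=\EE[\psi'(Z)]w_\perp$. If $w_\perp$ starts at zero, it stays there and $a/\nu=\|\mu\|$. Otherwise it never vanishes, and
\[
\frac{d}{d\tau}\log\frac a{\|w_\perp\|}=\|\mu\|^2\,\frac{\EE\psi(Z)}a>0,\qquad \frac d{d\tau}\log\nu=\frac{\EE[Z\psi(Z)]}{\nu^2}.
\]
Put $u=a/\nu^2$, so that $0<u\le\|\mu\|/\nu\to0$. The density of $Z$ is proportional to $e^{-z^2/(2\nu^2)}e^{uz}$. The ratio of the two derivatives is therefore
\[
\|\mu\|^2\;\frac{\int_0^\infty\psi(z)\,e^{-z^2/(2\nu^2)}\,u^{-1}\sinh(uz)\,dz}{\int_0^\infty z\psi(z)\,e^{-z^2/(2\nu^2)}\cosh(uz)\,dz}.
\]
On $(0,\infty)$ we have $0<\psi(z)\le ze^{-z}$. Once $u\le1/2$, both integrands are bounded by $z^2e^{-z/2}$. By dominated convergence the ratio tends to $\|\mu\|^2>0$. Since $\log\nu\to\infty$, we conclude that $a/\|w_\perp\|$ increases to infinity. Equivalently, $a/\nu$ increases to $\|\mu\|$.

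\smallskip\noindent\textbf{The accuracies.} Let $\beta=a/\nu$ and $\zeta\sim N(0,1)$. The greedy accuracy $\PP(\zeta\le\beta)$ is nondecreasing and tends to $\mathsf B$. The sampling accuracy $\EE\sigma(\nu(\beta+\zeta))$ is increasing in $\beta$, and its partial derivative in $\nu$ is $\EE[\psi(Z)]/\nu>0$. So it increases along the flow, and it tends to $\mathsf B$ by bounded convergence.

\smallskip\noindent\textbf{Transfer to GRPO.} Choose $T>1$ so that both accuracies of $w(\tau)$ are within $\delta/2$ of their limit for all $\tau\ge T-1$. As functions of $W$, both accuracies are bounded, and they are smooth away from the origin. The compact set $\{w(\tau):T-1\le\tau\le T\}$ avoids the origin and contains $w_M$. Hence each accuracy at any $W$ differs from its value at $w_M$ by at most $C\|W-w_M\|$. Averaging over the gates bounds the difference for the trained network by $Cd_M$. Theorem~\ref{thm:main} and Markov's inequality complete the proof. \hfill$\square$

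\end{document}
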